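# Volume Ratios Determine the Dimensionality Dependence of Zeroth-Order Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit convex optimisation with two-point feedback has regret $\mathcal O(\sqrt{dT})$ in two very different geometries, the Euclidean ball and the cross-polytope. This work asks which norms share this rate. For every $d$-dimensional normed space $X$, we construct a mirror descent algorithm with regret $\mathcal O(v(X)\sqrt{dT})$, where $v(X)$ is the largest volume ratio of a subspace of $X$. Under the usual second-moment assumption on the Lipschitz constants, we prove that $v(X)$ is, up to absolute constants, the best factor valid on all subspaces. Hence the rate $\sqrt{dT}$ holds throughout a Banach space if and only if the space has weak cotype 2. In particular, the logarithmic factor disappears for the nuclear norm, and the rate is uniform over all $\ell_p$ and Schatten norms with $1\le p\le2$. No norm admits a faster rate. The algorithm also finds stationary points of nonconvex and non-smooth objectives in any norm.

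## 1. Introduction

In optimisation with two-point feedback (Agarwal et al., 2010), each loss is accessed through two function values. Suppose that the decision set lies in the unit ball of a norm on $\mathbb R^d$ and that the losses are Lipschitz in the same norm. For the Euclidean norm, the optimal regret is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017). For the $\ell_1$-norm, Akhavan et al. (2022) obtained $\mathcal O(\sqrt{dT\log d})$. Shao (2024) removed the logarithm by adapting the Tsallis entropy method of Audibert & Bubeck (2010), and Janz et al. (2025) proved a matching lower bound.

Thus $\ell_1$ and $\ell_2$ are equally hard with two-point feedback. With gradient feedback they differ by a factor of $\sqrt{\log d}$, and the rates are governed by martingale type (Srebro et al., 2011). This raises our question: *which property of the cross-polytope allows the logarithm to be removed, and which other norms have it?*

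Shao's algorithm explores on an $\ell_1$-ellipsoid that moves with the iterate, and the resulting variance is cancelled coordinate by coordinate by the regulariser. Iterate-dependent ellipsoids also appear in linear bandits (Abernethy et al., 2008), and a fixed ellipsoid is used by Sholokhov & Rogozin (2026). Shao's calculation depends on the coordinate structure of $\ell_1$. Even between $\ell_1$ and $\ell_2$, the bounds in Table 1 exceed $\sqrt{dT}$ by an unbounded factor for some $p$.

We show that the relevant property is volumetric. The *volume ratio* $\operatorname{vr}(X)$ compares the unit ball with its largest inscribed ellipsoid, and $v(X)$ is its supremum over subspaces. The minimax regret satisfies
$$c\operatorname{vr}(X)\sqrt{dT}\ \le\ \mathcal R_T(X)\ \le\ C\,v(X)\sqrt{dT},$$
where the upper bound holds for all $T$ and the lower bound for $T\ge d^5$. The two sides match after maximising over subspaces.

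*Table 1. Regret with two-point feedback, up to absolute constants*

| Norm | Previous upper bound | Theorem 1 |
|---|---|---|
| $\ell_1$ | $\sqrt{dT}$ (Shao, 2024) | $\sqrt{dT}$ |
| $\ell_p$, $1<p<2$ | $\min\{(p-1)^{-1/2},d^{1-1/p}\}\sqrt{dT}$ (from Akhavan et al., 2022; Shao, 2024) | $\sqrt{dT}$ |
| Nuclear, $n\times n$, $d=n^2$ | $\sqrt{dT\log d}$ (from Shamir, 2017) | $\sqrt{dT}$ |
| Arbitrary | | $v(X)\sqrt{dT}$ |

We keep Shao's idea of matching a moving ellipsoid to the regulariser. The main new object is a coordinate-free substitute for the symmetric Tsallis entropy: the squared distance to the unit ball, smoothed at all scales. It has few directions of low curvature, and these lie close to directions in which the unit ball is long. The algorithm can therefore explore them more strongly at no extra cost.

Section 2 collects definitions and geometric tools. Sections 3 and 4 give the upper and lower bounds, Section 5 treats nonconvex objectives, and Section 6 concludes. Proofs omitted from the main text are in Appendix A.

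## 2. Preliminary

Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $B$ and dual norm $\|\cdot\|_*$. We write $|\cdot|$ and $B_2$ for the Euclidean norm and ball, $\|\cdot\|_Q$ for the norm with unit ball $Q$, and $\mathcal B_\phi$ for the Bregman divergence of $\phi$. The vector $u$ is always standard Gaussian, and $\omega(S)=\mathbb E\sup_{x\in S}\langle u,x\rangle$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1.** *Let $\mathcal E$ be the ellipsoid of maximal volume in $B$. Then*
$$\operatorname{vr}(X)=(\operatorname{vol}B/\operatorname{vol}\mathcal E)^{1/d},\qquad v(X)=\sup\{\operatorname{vr}(Y): Y\ne\{0\}\text{ a subspace of }X\}.$$

We abbreviate $v=v(X)\ge1$. The following facts can be found in Pisier (1989).

**(F1) John's theorem.** $B\subseteq\sqrt d\,\mathcal E$, and there is a random vector $V$ with $\|V\|_*=1$ and $\|x\|_{\mathcal E}^2=d\,\mathbb E\langle V,x\rangle^2$. If $\mathcal E=B_2$, then also $|V|=1$.

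**(F2) Pisier's regular ellipsoid.** There is an ellipsoid $\mathcal M$ such that, for $1\le k\le d$ and $\lambda_k=C(d/k)^{0.51}\ge1$, the ball $B$ is covered by $2^k$ translates of $\lambda_k\mathcal M$, and $\mathcal M$ by $2^k$ translates of $\lambda_kB$.

**(F3) Sudakov's inequality and its dual.** An $r$-separated subset of $S$ has at most $\exp(C\omega(S)^2/r^2)$ points. For a matrix $U$ and a symmetric convex body $Q$, the set $UB_2$ is covered by $2^k$ translates of $Ck^{-1/2}(\mathbb E\|Uu\|_Q)Q$.

**(F4) Carl's and Dudley's inequalities.** Suppose that for each $1\le k\le d$, a symmetric convex body $S$ has a central section of codimension less than $k$ inside $r(d/k)^{0.45}B_2$. Then $S$ is covered by $2^{k-1}$ balls of radius $Cr(d/k)^{0.45}$ (Carl, 1981). Consequently, $\omega(S)\le Cr\sum_{k\le d}k^{-1/2}(d/k)^{0.45}\le Cr\sqrt d$.

## 3. Bandit Convex Optimisation

In round $t$, the player chooses $x_t$ in a closed convex set $\mathcal K$ and two query points in $\mathbb R^d$. It observes the values of a convex loss $f_t:\mathbb R^d\to\mathbb R$ at the query points. The loss may depend on the past, but not on the player's fresh randomness. We use the second-moment condition of Duchi et al. (2015) and Shao (2024, Section 4).

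**Assumption 1.** *Each $f_t$ is $L_t$-Lipschitz w.r.t. $\|\cdot\|$, and $\mathbb EL_t^2\le L^2$.*

The regret is $\sup_{x\in\mathcal K}\mathbb E\sum_{t=1}^T(f_t(x_t)-f_t(x))$. Its minimax value for $\mathcal K=B$ and $L=1$ is denoted by $\mathcal R_T(X)$.

**Exploration.** Call a positive definite matrix $A$ *admissible* if $A^{1/2}B_2\subseteq B$. For $\gamma,\tau>0$, define
$$y=\frac{f(z+\gamma A^{1/2}u)-f(z-\gamma A^{1/2}u)}{2\gamma},\qquad \operatorname{GE}(f,z,A)=[y]_\tau A^{-1/2}u,\tag{1}$$
where $[y]_\tau$ is $y$ clipped to $[-\tau,\tau]$. The moments of $y$ are controlled by concentration, as in Shamir (2017). Clipping handles heavy-tailed Lipschitz constants, and its bias is dimension-free in the dual norm.

**Lemma 1.** *Let $f$ be $L$-Lipschitz, let $A$ be admissible, and put $f_{\gamma,A}(z)=\mathbb Ef(z+\gamma A^{1/2}u)$. Then*

a) $|f_{\gamma,A}-f|\le\gamma L\sqrt d$;

b) $\mathbb Ey^2\le L^2$ *and* $\mathbb Ey^8\le CL^8$;

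c) $\|\mathbb E\operatorname{GE}(f,z,A)-\nabla f_{\gamma,A}(z)\|_*\le L^2/\tau$.

**Exploitation.** Choose coordinates in which
$$|x|^2=v^{-2}\|x\|_{\mathcal E}^2+\|x\|_{\mathcal M}^2.\tag{2}$$
Then $\|x\|\le v|x|$ and $B_2\subseteq\mathcal M$. Let $P$ be the Euclidean projection onto $B$ and let $R=\mathrm{id}-P$. Define
$$\psi_s(x)=\tfrac12\mathbb E\Big|R\Big(x+\frac{su}{\sqrt d}\Big)\Big|^2,\qquad \phi(x)=\sum_{j\ge0}2^{-1.2j}\big(\psi_{2^j}(x)-\psi_{2^j}(0)\big).\tag{3}$$
For $s>0$, we have $\nabla^2\psi_s=I-J_s$, where $J_s(x)=\mathbb E\nabla P(x+su/\sqrt d)$ is symmetric and $0\preceq J_s\preceq I$. Since $\psi_s$ is even, the series converges to a nonnegative, convex, twice continuously differentiable function.

Informally, $P$ is soft thresholding on the cross-polytope, so $\psi_s$ resembles a Huber function. Summing over thresholds produces curvature that decays like a power of $|x_i|$, as for Shao's entropy. For a general norm, the next lemma replaces this picture.

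**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following hold for all $x\in\mathbb R^d$ and $s\ge1$, with $m_s=C_0ds^{-0.97}$.*

a) *For every integer $k\ge1$, there is a subspace of codimension less than $k$ on which $\|J_s(x)h\|\le Cvs^{-0.99}(d/k)^{0.51}|h|$.*

b) *Fewer than $m_s$ eigenvalues of $J_s(x)$ exceed $\frac12$, and $\operatorname{tr}J_s(x)\le Cm_s$.*

Part b) says that $\psi_s$ has few flat directions. Part a) says that most of them can be added to an admissible ellipsoid. Combining the scales gives the properties needed for mirror descent.

**Lemma 3.** *We have $0\le\phi\le C$ on $B$, and $\nabla^2\phi\succeq cd^{-2}I$ on $\mathbb R^d$. Moreover, for every $x$ there are a norm $N_x$, with dual $N_x^*$, and an admissible matrix $A(x)\succeq I/(2v^2)$ such that*

a) $N_x(h)\le\sqrt{2b}+2\sqrt d\,b$ *for all $h$, where* $b=\mathcal B_\phi(x+h,x)$;

b) $\Pr\big(N_x^*(A(x)^{-1/2}u)>C_1v\sqrt d\big)\le d^{-4}$*, where $C_1$ is an absolute constant.*

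**Algorithm 1** Mirror descent with moving ellipsoids, for $\mathcal K\subseteq B$ and $L=1$

1. Set $\eta=1/(v\sqrt{dT})$, $\tau=\sqrt{T/d}/(4C_1)$ and $x_1=\arg\min_{\mathcal K}\phi$.
2. For $t=1,\dots,T$:
   - set $z_t=x_t$ and $g_t=\operatorname{GE}(f_t,z_t,A(x_t))$, using a fresh Gaussian vector $u_t$;
   - set $x_{t+1}=\arg\min_{x\in\mathcal K}\ \eta\langle g_t,x\rangle+\mathcal B_\phi(x,x_t)$.

**Theorem 1.** *Let $\mathcal K\subseteq DB$ and let Assumption 1 hold. For every $T\ge1$, Algorithm 1, applied to the losses $f_t(D\,\cdot)/(LD)$ on $\mathcal K/D$ with $\gamma\le T^{-1/2}$, guarantees in the original scale*
$$\mathbb E\sum_{t=1}^T(f_t(x_t)-f_t(x))\le C\,v(X)LD\sqrt{dT}\qquad\text{for all }x\in\mathcal K.$$

*Proof.* We may assume $L=D=1$. The optimality condition of the update gives
$$\eta\langle g_t,x_t-x\rangle\le\mathcal B_\phi(x,x_t)-\mathcal B_\phi(x,x_{t+1})+S_t,$$
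where $S_t=\sup_h\{-\eta\langle g_t,h\rangle-\mathcal B_\phi(x_t+h,x_t)\}$. The choice of $x_1$ gives $\mathcal B_\phi(x,x_1)\le\phi(x)-\phi(x_1)\le C$.

Condition on the past and on $f_t$, and let $y_t$ be the difference quotient in (1). Let $\Omega$ be the event $N_{x_t}^*(A(x_t)^{-1/2}u_t)\le C_1v\sqrt d$. On $\Omega$, the number $n=N^*_{x_t}(\eta g_t)$ is at most $\eta\tau C_1v\sqrt d=1/(4\sqrt d)$. Lemma 3a) then yields
$$S_t\le\sup_{b\ge0}\big(n\sqrt{2b}-b/2\big)=n^2\le C\eta^2v^2d\,y_t^2.$$
Outside $\Omega$, strong convexity gives $S_t\le Cd^2\eta^2|g_t|^2\le Cd^2\eta^2v^2y_t^2|u_t|^2$. By Hölder's inequality and Lemmas 1b) and 3b),
$$\mathbb E[y_t^2|u_t|^2\mathbf 1_{\Omega^c}]\le(\mathbb Ey_t^8)^{1/4}(\mathbb E|u_t|^8)^{1/4}d^{-2}\le CL_t^2/d.$$
Removing the conditioning, we obtain $\mathbb ES_t\le C\eta^2v^2d$.

Let $\nabla_t=\nabla(f_t)_{\gamma,A(x_t)}(z_t)$. Since $\|x_t-x\|\le2$, Lemma 1c) gives
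$$\mathbb E\sum_{t=1}^T\langle\nabla_t,x_t-x\rangle\le\frac C\eta+C\eta v^2dT+\frac{2T}\tau\le Cv\sqrt{dT}.\tag{4}$$
Finally, convexity and Lemma 1a) give $f_t(x_t)-f_t(x)\le\langle\nabla_t,x_t-x\rangle+2\gamma L_t\sqrt d$. Summing proves the claim. □

Inequality (4) used neither convexity of $f_t$ nor the choice $z_t=x_t$. It holds whenever $f_t$ and $z_t$ are determined before $u_t$ is drawn.

## 4. Lower Bounds

The lower bounds use gradient distributions whose one-dimensional projections reveal little about their mean. In this section we do not impose (2).

**Lemma 4.** *Fix any Euclidean coordinates and put $r(B)=(\operatorname{vol}B/\operatorname{vol}B_2)^{1/d}$. Let $\zeta,w$ be centred random vectors with*
$$\mathbb E\zeta w^\top=I,\qquad\mathbb E\|\zeta\|_*^2\le4,\qquad|w|\le H,\qquad\sup_{a\in\mathbb R^d}\mathbb E\big|\mathbb E[w\mid\langle a,\zeta\rangle]\big|^2\le\kappa.$$
*Then $\mathcal R_T(X)\ge c\,d\,r(B)\sqrt{T/\kappa}$ for $T\ge d^2H^2/\kappa$. If $\|\zeta\|_*\le2$ almost surely, the bound holds with $1$-Lipschitz losses.*

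We apply the lemma twice. The first distribution multiplies John's vector $V$ by a heavy-tailed scalar, which prevents the player from identifying $V$ by the size of an observation. The second is supported on the dual ball.

**Theorem 2.** *Let $X$ be any $d$-dimensional normed space.*

a) *If $T\ge d^5$, then $\mathcal R_T(X)\ge c\operatorname{vr}(X)\sqrt{dT}$.*

b) *If $T\ge d^4$, then $\mathcal R_T(X)\ge c\sqrt{dT}$, even when every loss must be $1$-Lipschitz.*

Theorems 1 and 2 answer our question.

**Corollary 1.** *For every finite-dimensional normed space $X$,*
$$c\,v(X)\le\sup_{Y\subseteq X}\ \sup_{T\ge1}\frac{\mathcal R_T(Y)}{\sqrt{T\dim Y}}\le C\,v(X).$$
*A Banach space satisfies $\mathcal R_T(Y)=\mathcal O(\sqrt{T\dim Y})$ uniformly over its finite-dimensional subspaces $Y$ if and only if it has weak cotype 2.*

*Proof.* Apply both theorems to each $Y$ and use $v(Y)\le v(X)$. A Banach space has weak cotype 2 exactly when its finite-dimensional subspaces have uniformly bounded volume ratios (Milman & Pisier, 1986; Pisier, 1989, Chapter 10). □

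For concrete norms, it is convenient to use the cotype 2 constant $C_2(X)$. This is the least constant with $\sum_i\|x_i\|^2\le C_2(X)^2\,\mathbb E\|\sum_i\pm x_i\|^2$ for all finite families and independent random signs. It satisfies $v(X)\le C\,C_2(X)\log(2C_2(X))$ (Bourgain & Milman, 1987; Milman & Pisier, 1986). It is bounded by an absolute constant for subspaces of $L_p$ and for Schatten $p$-norms when $1\le p\le2$ (Tomczak-Jaegermann, 1974).

All these norms therefore have minimax regret $\Theta(\sqrt{dT})$ for $T\ge d^4$, under either Lipschitz assumption. Examples include the nuclear norm, every norm of the form $\|Wx\|_1$, and group lasso norms with arbitrary overlaps.

For $\ell_p^d$ with $p>2$, both $\operatorname{vr}$ and $v$ are of order $d^{1/2-1/p}$. Hence $\mathcal R_T=\Theta(d^{1-1/p}\sqrt T)$ for $T\ge d^5$. Under Assumption 1, this closes a gap that Janz et al. (2025) leave open for almost surely Lipschitz losses.

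## 5. Nonconvex Optimisation

Let $F(x)=\mathbb E_\xi f(x;\xi)$, where $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz w.r.t. $\|\cdot\|$ and $\mathbb EL(\xi)^2\le L^2$. Following Goldstein (1977) and Shao (2024), define
$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial F(z),\qquad\|\nabla F(x)\|_\delta=\min_{g\in\partial_\delta F(x)}\|g\|_*,$$
where $\partial F$ is the Clarke subdifferential. We use the online-to-nonconvex conversion of Cutkosky et al. (2023).

**Algorithm 2** Stochastic non-smooth optimisation

1. Given $p^1$, $K$ and $T$, set $\Delta=\delta/(2T)$ and $\gamma=\delta/T^2$.
2. For $k=1,\dots,K$:
   - set $p_1=p^k$ and restart Algorithm 1 on $\mathcal K=B$;
   - in round $t$, draw $\xi_t$ and $s_t\sim\mathrm{Unif}[0,1]$, use $f_t=f(\cdot;\xi_t)/L$ and $z_t=p_t+s_t\Delta x_t$, and set $p_{t+1}=p_t+\Delta x_t$;
   - set $p^{k+1}=p_{T+1}$.
3. Output $\bar p$ drawn uniformly from $\{p^1,\dots,p^K\}$.

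**Theorem 3.** *Let $F(p^1)-\inf F\le R_0$ with $R_0>0$, and let $0<\epsilon\le L$. With $T=\lceil Cv^2dL^2\epsilon^{-2}\rceil$ and $K=\lceil4R_0/(\delta\epsilon)\rceil$, Algorithm 2 ensures $\mathbb E\|\nabla F(\bar p)\|_\delta\le\epsilon$. The number of function evaluations is*
$$\mathcal O\Big(v(X)^2\,dL^2\Big(\frac{R_0}{\delta\epsilon^3}+\frac1{\epsilon^2}\Big)\Big).$$

This extends the linear dependence on $d$ from $\ell_2$ (Kornowski & Shamir, 2024) and $\ell_1$ (Shao, 2024) to all norms with bounded $v$. For example, it covers nuclear-norm neighbourhoods with stationarity measured in the spectral norm. The proof fixes the comparator before each block, so the comparator is independent of that block's fresh randomness.

## 6. Conclusion

The rate $\sqrt{dT}$ on the cross-polytope is an instance of a general law: the worst dimensionality factor over subspaces is equivalent to the worst volume ratio over subspaces.

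Three limitations remain. Our constants are large, and we do not claim that $\mathcal M$ or $A(x)$ can be computed in polynomial time. The necessity of weak cotype 2 is proved under Assumption 1, and we do not know whether it persists for almost surely Lipschitz losses. Finally, our bounds do not determine $\mathcal R_T(X)$ for an individual space with $\operatorname{vr}(X)\ll v(X)$.

## A. Missing Proofs

### A.1. Proof of Lemma 1

Admissibility means $\|A^{1/2}u\|\le|u|$, which gives a). It also shows that $y$ is an odd, $L$-Lipschitz function of $u$. The Gaussian Poincaré and concentration inequalities give b).

Almost everywhere, $\nabla_uy=A^{1/2}a$, where $a$ is the average of the two gradients $\nabla f(z\pm\gamma A^{1/2}u)$. We have $\|a\|_*\le L$ and $\mathbb Ea=\nabla f_{\gamma,A}(z)$. Gaussian integration by parts gives
$$\mathbb E\operatorname{GE}(f,z,A)=\mathbb E[a\mathbf 1_{|y|<\tau}].$$
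The bias is therefore at most $L\Pr(|y|\ge\tau)\le L^2/\tau$. □

### A.2. Proof of Lemma 2

The volume ratio enters through the following estimate, a standard type of argument in the theory of weak cotype.

**Lemma 5.** *Let $U$ be a linear map from $\mathbb R^d$ to a finite-dimensional normed space $Z$ with unit ball $B_Z$, and let $k\le d$. If $UB_2$ is covered by $8^k$ translates of $\beta B_Z$, then $\|Uh\|_Z\le16\,v(Z)\beta|h|$ on a subspace of codimension less than $k$.*

*Proof.* Choose orthonormal $e_1,\dots,e_k$ successively so that $b_i=\|Ue_i\|_Z$ is maximal. It suffices to bound $b_k$, which we may assume positive. Let $\ell_i$ be a functional of norm one with $\ell_i(Ue_i)=b_i$. Maximality implies $\ell_i(Ue_j)=0$ for $j>i$. Thus the matrix $(\ell_i(Ue_j))$ has determinant at least $b_k^k$.

Use $\ell_1,\dots,\ell_k$ as coordinates on $Y=\operatorname{span}(Ue_i)$. Then $B_Y\subseteq[-1,1]^k$, so every ellipsoid in $B_Y$ has volume at most $\operatorname{vol}B_2^k$. Hence $\operatorname{vol}B_Y\le v(Z)^k\operatorname{vol}B_2^k$. On the other hand, $UB_2\cap Y$ has volume at least $b_k^k\operatorname{vol}B_2^k$ and is covered by $8^k$ translates of $2\beta B_Y$. Comparing volumes gives the claim. □

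*Proof of Lemma 2.* Part a) is trivial for $k>d$, so fix $k\le d$. Write $J=J_s(x)$, $\sigma=s/\sqrt d$ and $Q=B+\lambda_k^{-1}\mathcal M$. Then $\|z\|_Q\le\min\{\|z\|,\lambda_k|z|\}$. By (F2), $Q$ is covered by $2^k$ translates of $2B$.

We follow Pisier's polynomial argument for $K$-convexity. Let $W(u)=P(x+\sigma u)$ have Hermite expansion $\sum_{l\ge0}W_l$. Integration by parts gives $W_1=\sigma Ju$. Since $P$ is a contraction, $\mathbb E|W-W_0|^2\le s^2$. For $|\rho|\le\frac12$ and an independent copy $u'$ of $u$, Mehler's formula gives
$$\sum_l\rho^lW_l(u)=\mathbb E_{u'}W\big(\rho u+\sqrt{1-\rho^2}\,u'\big)\in B.$$
Take $n=\lceil\log_2(2\lambda_ks)\rceil$. Bounding the terms with $l>n$ by orthogonality, we get
$$\Big(\mathbb E\Big\|\sum_{l\le n}\rho^lW_l\Big\|_Q^2\Big)^{1/2}\le1+\lambda_k2^{-n}s\le2.$$
Bernstein's inequality states that $\|p'(0)\|\le2n\max_{|\rho|\le1/2}\|p(\rho)\|$ for polynomials of degree at most $n$. By duality it holds for coefficients in any normed space. It yields $\mathbb E\|\sigma Ju\|_Q\le4n\le C(sd/k)^{0.01}$.

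By (F3), $JB_2$ is now covered by $4^k$ translates of $\beta B$, where
$$\beta=Cs^{-0.99}(d/k)^{0.51}.$$
Lemma 5 gives a subspace $F$ of codimension less than $k$ on which $\|Jh\|\le16v\beta|h|$. This proves a).

For b), we bound the two terms of (2). By (F1), an orthonormal basis $(e_i)$ of $F$ satisfies
$$\sum_i\|Je_i\|_{\mathcal E}^2=d\,\mathbb E\sum_i\langle V,Je_i\rangle^2\le d(16v\beta)^2.$$
After removing at most $k-1$ leading singular directions from $F$, we therefore have $v^{-1}\|Jh\|_{\mathcal E}\le16\beta\sqrt{d/k}\,|h|$.

By (F2), $JB_2$ is also covered by $8^k$ translates of $\beta\lambda_k\mathcal M$. Lemma 5, applied to a Euclidean space, gives $\|Jh\|_{\mathcal M}\le16\beta\lambda_k|h|$ on a subspace of codimension less than $k$.

Intersecting these subspaces shows that the $(3k-2)$-th largest eigenvalue of $J$ is at most $Cs^{-0.99}(d/k)^{1.02}$. Since $0.97\cdot1.02<0.99$, the $l$-th largest eigenvalue is at most $\frac12(m_s/l)^{1.02}$ for a suitable $C_0$. This proves the eigenvalue count. It also gives
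$$\operatorname{tr}J\le\int_0^\infty\min\{1,(m_s/l)^{1.02}\}\,dl=51m_s.\qquad\square$$

### A.3. Proof of Lemma 3

**Range and strong convexity.** For $x\in B$, we have $\psi_0(x)=0$. Integration by parts gives $\partial_s\psi_s(x)=s(1-\operatorname{tr}J_s(x)/d)$. For $s\ge1$, Lemma 2b) and $\operatorname{tr}J_r\le d$ imply
$$0\le\frac{s^2}2-\psi_s(x)=\frac1d\int_0^sr\operatorname{tr}J_r(x)\,dr\le Cs^{1.03}.$$
Applying this at $x$ and at $0$ gives $\phi(x)\le C\sum_j2^{-0.17j}\le C$.

If $j$ is the first index with $m_{2^j}\le1$, then $J_{2^j}\preceq I/2$ everywhere and $2^{1.2j}\le Cd^2$. Hence $\nabla^2\phi\succeq cd^{-2}I$.

**The local norm.** Fix $x$. Write $\sigma_j=2^j/\sqrt d$, $z_j=x+\sigma_ju$ and $J^{(j)}=J_{2^j}(x)$. Define
$$Z_j(h)=\sigma_j^{-1}\langle R(z_j)-\mathbb ER(z_j),h\rangle,\qquad N_x(h)=\sup_{j\ge0}2^{-0.6j}\,\mathbb E|Z_j(h)|.$$
Since $R$ is a contraction, the Poincaré inequality gives $\mathbb EZ_j(h)^2\le|h|^2$. Integration by parts gives $\mathbb E[Z_j(h)u]=(I-J^{(j)})h$. This matrix is invertible for large $j$, so $N_x$ is a norm.

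Let $G=\frac12|R(z_j+h)|^2-\frac12|R(z_j)|^2$. The function $\frac12|R|^2$ is convex with $1$-Lipschitz gradient $R$, so
$$G-\langle R(z_j),h\rangle\ge\tfrac12|R(z_j+h)-R(z_j)|^2.$$
The left side is nonnegative and has mean $b_j=\mathcal B_{\psi_{2^j}}(x+h,x)\le2^{1.2j}b$. The Poincaré inequality gives
$$\operatorname{Var}G\le\sigma_j^2\,\mathbb E|R(z_j+h)-R(z_j)|^2\le2\sigma_j^2b_j.$$
The triangle inequality now yields
$$\mathbb E|Z_j(h)|\le\sqrt{2b_j}+2b_j/\sigma_j\le2^{0.6j}\big(\sqrt{2b}+2\sqrt d\,b\big),$$
which proves a).

We also need the implication
$$\mathbb E|Z_j(h)|\le q\quad\Longrightarrow\quad|(I-J^{(j)})h|\le Cq\sqrt{\log(e+|h|/q)}.\tag{5}$$
For a unit vector $a$, split $\mathbb E|Z_j(h)\langle u,a\rangle|$ according to whether $|\langle u,a\rangle|\le r$. The Cauchy–Schwarz inequality bounds it by $rq+C|h|e^{-r^2/8}$. Taking $r^2=8\log(e+|h|/q)$ proves (5).

**The ellipsoid.** We pair each scale $j$ with the finer scale $i=\lceil0.7j\rceil$. Apply Lemma 2a) with $s=2^i$ and $k=\lceil m_{2^j}\rceil$. Since $-0.99\cdot0.7+0.51\cdot0.97<-0.18$, we obtain a subspace $F_j$ of codimension less than $m_{2^j}$ on which
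$$\|J^{(i)}h\|\le\alpha_j|h|,\qquad\alpha_j=Cv2^{-0.18j}.$$
Let $\Pi_j$ be the orthogonal projection onto $F_j$. Set
$$U_j=\frac{J^{(i)}\Pi_j}{\alpha_j},\qquad A=\frac I{2v^2}+\sum_{j\ge0}\frac{U_jU_j^\top}{4(j+1)^2}.$$
We have $|g|\le v\|g\|_*$ and $|U_j^\top g|\le\|g\|_*$. Hence $g^\top Ag\le(\frac12+\frac{\pi^2}{24})\|g\|_*^2\le\|g\|_*^2$, so $A$ is admissible. The definition of $A$ also gives
$$|A^{-1/2}h|\le\sqrt2\,v|h|,\qquad|A^{-1/2}U_jh|\le2(j+1)|h|.\tag{6}$$

**Bounding the width.** Let $S=\{A^{-1/2}h:N_x(h)\le1\}$, so that $N_x^*(A^{-1/2}u)=\sup_{z\in S}\langle u,z\rangle$. Let $E_j$ be spanned by the eigenvectors of $J^{(j)}$ with eigenvalue at most $\frac12$. Then $E_j\cap F_j$ has codimension less than $2m_{2^j}$.

Take $h\in E_j\cap F_j$ with $N_x(h)\le1$. Since $|h|\le2|(I-J^{(j)})h|$, inequality (5) with $q=2^{0.6j}$ forces $|h|\le C2^{0.6j}$. Applying (5) at scale $i$ then gives $|(I-J^{(i)})h|\le C\sqrt{j+1}\,2^{0.42j}$. Decompose
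$$h=(I-J^{(i)})h+\alpha_jU_jh.$$
By (6), $|A^{-1/2}h|\le Cv(j+1)2^{0.42j}$.

Given $1\le k\le d$, choose the first $j$ with $2m_{2^j}\le k$. Then $2^{0.97j}\le Cd/k$. Because $0.42<0.45\cdot0.97$, the body $S$ has a section of codimension less than $k$ and radius at most $Cv(d/k)^{0.45}$. Now (F4) gives $\omega(S)\le Cv\sqrt d$, and the case $k=1$ gives $S\subseteq Cvd^{0.45}B_2$.

For large enough $C_1$, Gaussian concentration bounds the probability in b) by $\exp(-40d^{0.1})\le d^{-4}$.

To make $A(x)$ measurable, fix a countable dense set of admissible matrices dominating $I/(2v^2)$. Choose the first one satisfying the last two bounds on $S$ with doubled constants. □

### A.4. Proof of Lemma 4

**The losses.** Fix $r>0$, let $S_r=B\cap rB_2$, and put
$$\epsilon=\frac{\omega(S_r)}{2r\sqrt{8\kappa T}}.$$
Averaging over rotations and using $\mathbb E|u|\le\sqrt d$, we find an orthonormal basis in which a uniform $\theta\in\{\pm\epsilon\}^d$ satisfies $\mathbb E\max_{x\in S_r}\langle\theta,x\rangle\ge\epsilon\,\omega(S_r)$.

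Since $\omega(S_r)\le r\sqrt d$, the condition on $T$ gives $|\theta|H\le\frac12$. Tilt the law of $(\zeta,w)$ by the density $1+\langle\theta,w\rangle\in[\frac12,\frac32]$. Under the tilted law, $\mathbb E\zeta=\theta$ and $\mathbb E\|\zeta\|_*^2\le6$. In particular, $\|\theta\|_*\le3$.

Draw independent $\zeta_t$ from this law and independent offsets $b_t\sim\mathcal N(0,\beta_t^2)$, and set
$$f_t(x)=\langle\zeta_t,x\rangle+3\min_{z\in S_r}\|x-z\|+b_t.$$
The losses $f_t/6$ satisfy Assumption 1 with $L=1$, and they are $1$-Lipschitz if $\|\zeta\|_*\le2$. Let $\pi_t\in S_r$ be nearest to $x_t$ in $\|\cdot\|$. Against a minimiser of $\langle\theta,\cdot\rangle$ on $S_r$, the expected regret in round $t$ is at least
$$\epsilon\,\omega(S_r)+\mathbb E\langle\theta,\pi_t\rangle.\tag{7}$$

**Removing one observation.** The feedback at $x_t',x_t''$ is equivalent to the pair
$$\langle\zeta_t,x_t'-x_t''\rangle,\qquad\langle\zeta_t,x_t''\rangle+b_t.$$
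Consider the ideal experiment in which the second entry is replaced by $b_t$. Its total variation distance from the real experiment is at most $\sum_t\mathbb E\min\{1,|\langle\zeta_t,x_t''\rangle|/\beta_t\}$, with expectations in the ideal experiment. There the law of $(\zeta_t,x_t'')$ does not depend on $\beta_t,\dots,\beta_T$. For a fixed player, choosing the $\beta_t$ successively makes the distance arbitrarily small for all $2^d$ values of $\theta$. Since $\pi_t$ is bounded, it suffices to bound (7) in the ideal experiment.

**Information.** We use an Assouad-type argument, as do Duchi et al. (2015). Let $\mathbf P_\theta$ be the law of the ideal transcript, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped.

For a query direction $a$, put $\mu=\mathbb E[w\mid\langle a,\zeta\rangle]$ under the untilted law. The observation has relative density $1+\langle\theta,\mu\rangle\ge\frac12$. Its $\chi^2$-divergence between $\theta$ and $\theta^i$ is thus at most $8\epsilon^2\mathbb E\mu_i^2$. With $h_i^2=\int(\sqrt{d\mathbf P_\theta}-\sqrt{d\mathbf P_{\theta^i}})^2$, the chain rule gives
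$$\sum_ih_i^2\le\sum_i\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^i})\le8\kappa T\epsilon^2.$$
Symmetry of the prior and two applications of the Cauchy–Schwarz inequality yield
$$|\mathbb E\langle\theta,\pi_t\rangle|\le\frac\epsilon2\,\mathbb E\sum_ih_i\big(2\mathbb E_\theta\pi_{t,i}^2+2\mathbb E_{\theta^i}\pi_{t,i}^2\big)^{1/2}\le\epsilon^2r\sqrt{8\kappa T}=\frac{\epsilon\,\omega(S_r)}2.$$
Summing (7) over $t$ and optimising $r$, we obtain
$$\mathcal R_T(X)\ge c\Lambda\sqrt{T/\kappa},\qquad\Lambda=\sup_{r>0}\omega(S_r)^2/r.$$

**Volume.** Let $M(r)$ be the largest size of an $r$-separated subset of $B$. The points of $B$ within Euclidean distance $2r$ of $z\in B$ lie in $z+2S_r$. Hence (F3) gives $\log M(r)\le\log M(2r)+C\Lambda/r$. Iterating, $\log M(r)\le2C\Lambda/r$. For $r=\Lambda/d$, this implies $\operatorname{vol}B\le e^{2Cd}\operatorname{vol}(rB_2)$. Thus $\Lambda\ge c\,d\,r(B)$. □

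### A.5. Proof of Theorem 2

**Part a).** Choose coordinates with $\mathcal E=B_2$. Then $r(B)=\operatorname{vr}(X)$, $\|z\|_*\le\sqrt d|z|$ and $\mathbb EVV^\top=I/d$.

Let $S$ have density $c_d|s|^{-3}$ on $1\le|s|\le2d$, where $1\le c_d\le\frac43$. Put $m^2=\mathbb ES^2=2c_d\log(2d)\ge1$. With $S,V,u$ independent, define
$$\zeta=\frac{SV+u/d}m,\qquad w=\frac{dSV}m.$$
These vectors are centred and satisfy $\mathbb E\zeta w^\top=I$, $\mathbb E\|\zeta\|_*^2\le(1+1/m)^2\le4$ and $|w|\le2d^2$.

Fix a unit vector $a$ and put $\alpha=\langle a,V\rangle\in[-1,1]$. Let $\varphi$ be the $\mathcal N(0,d^{-2})$ density, and define
$$p_\alpha(y)=\mathbb E_S\varphi(y-S\alpha),\qquad n_\alpha(y)=\mathbb E_S[S\varphi(y-S\alpha)],\qquad\Gamma(y)=\sup_{|\alpha|\le1}\mathbb E_S[S^2\varphi(y-S\alpha)].$$
The variable $m\langle a,\zeta\rangle$ has density $p=\mathbb E_Vp_\alpha$. The Bessel and Cauchy–Schwarz inequalities give
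$$|\mathbb E_V[Vn_\alpha]|^2\le d^{-1}\mathbb E_Vn_\alpha^2\le d^{-1}p\,\Gamma.$$
Therefore
$$\mathbb E\big|\mathbb E[w\mid\langle a,\zeta\rangle]\big|^2=\frac{d^2}{m^2}\int\frac{|\mathbb E_V[Vn_\alpha]|^2}p\le\frac d{m^2}\int\Gamma.$$

In the definition of $\Gamma$, the event $|S\alpha|\le|y|/2$ contributes at most $m^2\varphi(y/2)$. The remaining contribution vanishes for $|y|\ge4d$ and is always at most $m^2d$. Substituting $z=s\alpha$ shows that it is also at most
$$c_d\int_{|z|>|y|/2}\frac{\varphi(y-z)}{|z|}\,dz\le\frac3{|y|}.$$
Splitting its integral at $|y|=1/d$ gives $\int\Gamma\le2m^2+2m^2+12\log(2d)\le10m^2$. Lemma 4 applies with $\kappa=10d$ and $H=2d^2$.

**Part b).** Choose coordinates in which the uniform distribution on the dual ball $B^\circ$ has identity covariance. Then $B_2\subseteq B^\circ$, so the surface area of $B^\circ$ is at most $d\operatorname{vol}B^\circ$. Euclidean balls minimise the second moment for a given volume, so $r(B^\circ)\le\sqrt{d+2}$. The inequality $r(B)r(B^\circ)\ge c$ of Bourgain & Milman (1987) gives $r(B)\ge c/\sqrt d$.

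Let $p$ be the density of the average of three independent uniform points of $B^\circ$. It is even, Lipschitz and supported on $B^\circ$. The surface area bound gives $Z=\int|\nabla p|\le3d$. Let $\zeta$ have density $p_0=\frac12(p+|\nabla p|/Z)$, and put $w=-\nabla p(\zeta)/p_0(\zeta)$. Both vectors are centred, $\|\zeta\|_*\le1$ and $|w|\le6d$. Integration by parts gives $\mathbb E\zeta w^\top=I$.

For a unit vector $a$, let $q$ and $q_0\ge q/2$ be the marginal densities of $p$ and $p_0$ along $a$. Then
$$\mathbb E[w\mid\langle a,\zeta\rangle=y]=-a\,q'(y)/q_0(y),$$
whose second moment is at most $2\int(q')^2/q$.

The density $q$ is a convolution of three log-concave densities of variance $\frac19$. Each is bounded by $3$ and so has total variation at most $6$. By Bobkov et al. (2014, Proposition 4.1 of the arXiv version), a convolution of three densities of total variation at most $b$ has Fisher information at most $\frac32b^2$. Lemma 4 therefore applies with $\kappa=108$ and $H=6d$. □

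### A.6. Proof of Theorem 3

Rescale so that $L=1$. Condition on the start of block $k$ and put $\nu=\|\nabla F(p^k)\|_\delta\le1$. By the minimax theorem, there is $x^*\in B$ with $\langle g,x^*\rangle\le-\nu$ for every $g\in\partial_\delta F(p^k)$. This comparator is fixed during the block.

Let $F_t=F_{\gamma,A(x_t)}$. Given the past and $s_t$, the vector $\nabla_t$ in (4) has mean $\nabla F_t(z_t)$. Since $\|z_t-p^k\|\le\delta/2$, the smoothing leaves $p^k+\delta B$ with probability at most $\Pr(\gamma|u|>\delta/2)\le2\gamma\sqrt d/\delta$. Hence
$$\langle\nabla F_t(z_t),x^*\rangle\le-\nu+4\gamma\sqrt d/\delta.$$
Averaging over $s_t$ and using Lemma 1a), we get
$$\mathbb E[F(p_{t+1})-F(p_t)]\le\Delta\,\mathbb E\langle\nabla_t,x_t\rangle+2\gamma\sqrt d.$$
Sum over $t$, apply (4) with $x=x^*$, and insert $\Delta$ and $\gamma$. This gives
$$\mathbb E[F(p^{k+1})-F(p^k)]\le\frac\delta2\big(Cv\sqrt{d/T}-\nu\big).$$
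Taking full expectations and summing over the blocks, we conclude that
$$\mathbb E\|\nabla F(\bar p)\|_\delta\le\frac{2R_0}{\delta K}+Cv\sqrt{\frac dT}\le\epsilon.$$
The algorithm uses $2KT$ function evaluations. □
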